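# Quadratic Invariants for Linear Filters: Tight Bounds on Precision and on the Number of Templates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how close an invariant based on quadratic templates can get to the true behavior of a linear filter in the worst case, and how many templates this takes. Consider a stable filter with $n$ state variables that starts at the origin and reads its inputs from a centrally symmetric convex body. We show that there are $O(n)$ quadratic templates for which the Shor-relaxed abstract semantics bounds every linear output within a factor $O(\sqrt n)$ of its true maximum, however close the poles are to the unit circle. For rational filters with interval inputs and spectral radius $1-\delta$, at most $\log_2(n/\delta)+7$ templates with this guarantee can be computed in polynomial time. The two orders in $n$ are optimal, even without relaxation. No number of templates depending on $n$ alone guarantees a factor $o(\sqrt n)$, and fewer than $n$ templates guarantee no factor at all.

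## 1 Introduction

### 1.1 Motivation

A template-based analysis receives a program and a finite set of functions of the program variables, and it computes inductive upper bounds on these functions. Adjé, Gaubert and Goubault [2] made this approach work for quadratic templates by means of Shor's semi-definite relaxation. Gawlitza and Seidl [11] showed that the least solution of the relaxed equations is reached by a finite max-strategy iteration. The applications they name are linear recursive filters and numerical integration schemes.

These methods find the best bounds for the templates they are given. They leave open which templates to give, and how the result compares to the values that the program really attains. In this article we answer both questions for the linear filter

$$x:=0;\qquad \textbf{while}\ (\text{true})\ \{\ \text{choose } u\in U;\ \ x:=Ax+Bu\ \}. \tag{1}$$

Let $\mathcal R\subseteq\mathbb R^n$ be the closure of its set of reachable states. We say that an invariant $\mathcal I$ has *loss* at most $\kappa$ if $\mathcal I\subseteq\kappa\mathcal R$. It then overestimates no linear output by more than the factor $\kappa$.

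By John's theorem, some ellipsoid lies between $\mathcal R$ and $\sqrt n\,\mathcal R$. An analyzer, however, needs an *inductive* set, and this is a much stronger demand. Consider the filter

$$x_1:=(1-\varepsilon)x_1+\varepsilon u,\qquad x_2:=(1-\varepsilon^2)x_2+\varepsilon^2u,\qquad |u|\le1 .$$

As $\varepsilon\to0$, the set $\mathcal R$ tends to the square $[-1,1]^2$, while the loss of the best inductive ellipsoid tends to infinity (Theorem 5). Here the two templates $x_1^2$ and $x_2^2$ help. For a general filter, with clustered poles and nearly dependent eigenvectors, there is no such evident choice.

### 1.2 Main Contribution

Throughout, $A$ has spectral radius $1-\delta<1$, and $U$ is a centrally symmetric convex body. We prove the following.

1. **An inductive version of John's theorem** (Theorem 2). Every filter (1) has at most $22n$ quadratic templates whose relaxed abstract semantics has loss $O(\sqrt n)$. Neither bound depends on the poles or on $U$.
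2. **Synthesis** (Theorem 1). If $A$ and $B$ are rational and $U=[-1,1]^d$, then at most $\log_2(n/\delta)+7$ templates with loss $O(\sqrt n)$, together with inductive bounds, can be computed in time polynomial in the bit size of the filter.
3. **The loss is optimal** (Theorem 4). For every even $n$ and every $m$ there is a single-input filter for which every inductive conjunction of $m$ quadratic inequalities overestimates one fixed output by a factor $\Omega(\sqrt n)$.
4. **The number of templates is optimal** (Theorem 5). With fewer than $n$ quadratic inequalities, the loss is not bounded by any function of $n$.

The lower bounds allow non-convex and non-homogeneous inequalities, and they do not depend on how inductiveness is proved. In the worst case over filters, therefore, a tighter relaxation than Shor's gains only a constant factor for quadratic templates. For loops that start in a compact symmetric set of initial states, we obtain the weaker loss $O(\sqrt n\log(2n/\delta))$ with logarithmically many templates (Theorem 3).

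The idea behind the upper bounds is to use one template $q_j$ for each relevant time scale $2^j$. These templates need not be inductive individually. Each is supported by the next slower one, through inequalities

$$q_j(Ax+Bu)\ \le\ (1-\alpha_j)\,q_j(x)+\alpha_j\,q_{j+1}(x)+u^\top M_ju,\qquad \alpha_j:=2^{-j-4}. \tag{2}$$

Template synthesis is normally a bilinear problem, because the templates and the multipliers are both unknown. The multipliers in (2) are the same for all filters.

### 1.3 Related Work

Our setting is that of [2, 11]; recent work on max-strategy iteration [15] likewise takes the templates as given. Feret [10] introduced ellipsoidal domains for filters. Roux, Jobredeaux, Garoche and Féron [18] compute a quadratic template by semi-definite programming. In control theory, the bound from the best single invariant ellipsoid is the $*$-norm of Abedor, Nagpal and Poolla [1]. Venkatesh and Dahleh [19] showed that it can be far from the true peak gain.

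For one input and one output, Boyd and Doyle [6] bound the peak gain within a factor $O(n)$ by Hankel singular values. Summing a long prefix of the impulse response gives arbitrarily precise gains [5] and arbitrarily precise polyhedral invariants [17], but the length of the prefix grows like $1/\delta$. We know of no earlier construction of inductive template invariants whose size and loss are both bounded in terms of $n$.

Several quadratic forms that support each other are a standard tool for switched systems [4]. There, already for two matrices, the number of forms needed is not bounded in terms of $n$ [3].

We use three ideas from elsewhere. The weights of Section 3 adapt the determinant arguments of John [12] and Lewis [13], and the iteration for Lewis weights of Cohen and Peng [8]. Equation (6) is a coupled Lyapunov equation of the kind used for Markov jump systems [9]. Lemma 9 uses the factorization behind Peller's estimates for power-bounded operators [16].

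### 1.4 Structure

Section 2 fixes notation. Section 3 approximates $\mathcal R$ by an ellipsoid that is built from slowly varying weights. Section 4 turns these weights into templates and proves the upper bounds. Section 5 treats initial states. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Preliminaries

*Matrices and Ellipsoids.* We write $\preceq$ for the Löwner order and $X\bullet Y$ for $\operatorname{Tr}(X^\top Y)$. A *symmetric body* is a compact convex set $K=-K$ with non-empty interior. The support function of a compact set $K$ is $h_K(c):=\max_{x\in K}c^\top x$.

For $Q\succ0$, let $\|x\|_Q:=(x^\top Q^{-1}x)^{1/2}$. Its unit ball $E(Q)$ has support function $(c^\top Qc)^{1/2}$. We set $\Psi X:=AXA^\top$. The singular values of $A^k$ with respect to $\|\cdot\|_Q$ are all at most $\theta$ (resp. at least $\theta$) if and only if $\Psi^kQ\preceq\theta^2Q$ (resp. $\Psi^kQ\succeq\theta^2Q$).

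*Filters and Invariants.* A *filter* of order $n$ is a program (1) with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times d}$ and a symmetric body $U\subseteq\mathbb R^d$. It is *stable* if its *margin* $\delta:=1-\rho(A)$ is positive, where $\rho$ is the spectral radius. Then $\mathcal R=\sum_{k\ge0}A^kBU$ is compact and convex, and

$$h_{\mathcal R}(c)=\sum_{k\ge0}h_U\big((A^kB)^\top c\big). \tag{3}$$

A set $\mathcal I$ is an *inductive invariant* if it contains the initial state and $A\mathcal I+BU\subseteq\mathcal I$. Every closed inductive invariant contains $\mathcal R$.

*Relaxed Abstract Semantics.* A quadratic template is a polynomial of degree at most two without constant term. For a finite set $P$ of templates and $v:P\to\mathbb R\cup\{\pm\infty\}$, let $\gamma(v):=\{x\mid p(x)\le v(p)\text{ for all }p\in P\}$.

The positive semi-definite matrices with upper left entry $1$ are exactly the second moment matrices of random vectors $(1,\xi)$. The relaxed semantics of an affine assignment from [11] can therefore be written as

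$$[\![x:=Ax+w]\!]^{\mathrm{rel}}\,v\,(p)=\sup\{\mathbb E\,p(A\xi+w)\mid \mathbb E\,p'(\xi)\le v(p')\text{ for all }p'\in P\},$$

where $\xi$ ranges over random vectors with finite second moments. The *relaxed abstract semantics* $V^{\mathrm{rel}}$ is the least $v$ such that $\gamma(v)$ contains the initial states and $v\ge[\![x:=Ax+Bu]\!]^{\mathrm{rel}}v$ for all $u\in U$. The set $\gamma(V^{\mathrm{rel}})$ is an inductive invariant. If $U$ is a polytope and the templates are convex, only the vertices of $U$ matter, and (1) is a program in the model of [11].

Taking expectations gives the following criterion.

**Lemma 1.** *Let $v:P\to\mathbb R$ be such that $\gamma(v)$ contains the initial states. Assume that for each $p\in P$ there are $\lambda_{p'}\ge0$ and $\mu\in\mathbb R$ with $\sum_{p'}\lambda_{p'}v(p')+\mu\le v(p)$ and*
$$p(Ax+Bu)\le\sum_{p'}\lambda_{p'}p'(x)+\mu\qquad\text{for all }x\in\mathbb R^n,\ u\in U.$$
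*Then $\gamma(v)$ is an inductive invariant and $V^{\mathrm{rel}}\le v$.* ∎

*Controllability.* A filter is *controllable* if $\mathcal R$ spans $\mathbb R^n$. In general, the span $H$ of $\mathcal R$ is $A$-invariant and contains $BU$. The filter restricted to $H$ is controllable, its order is at most $n$, and its margin is at least $\delta$.

Let $\pi$ be a projection onto $H$. Given templates $p$ for the restricted filter, we use the templates $p\circ\pi$ and add the template $\|x-\pi x\|_2^2$ with bound $0$. This bound forces $\xi\in H$ almost surely, so the relaxed semantics is that of the restricted filter. At the price of one template, we may thus **assume in Sections 3 and 4 that the filter is controllable**. For rational data this reduction takes polynomial time.

*Classical Results.* We use four standard theorems.

- *John* [12]. For every symmetric body $K\subseteq\mathbb R^n$ there is an $X\succ0$ with $K\subseteq E(X)\subseteq\sqrt n\,K$.
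- *Von Neumann* [20]. If $\|A\|\le1$ in a Euclidean norm and $f$ is a rational function without poles in the closed unit disc, then $\|f(A)\|\le\max_{|z|=1}|f(z)|$.
- *Jackson–Favard* [14]. A real $2\pi$-periodic function with Lipschitz constant $\ell$ is within uniform distance $\pi\ell/(2k+2)$ of a trigonometric polynomial of degree at most $k$.
- *Brudnyi–Ganzburg* [7]. Let $K\subseteq\mathbb R^k$ be a convex body, let $K'\subseteq K$ have at least a fraction $\theta$ of its volume, and let $f$ be a polynomial of degree at most two. Then $\sup_K|f|\le(4k/\theta)^2\sup_{K'}|f|$.

## 3 Weightings

### 3.1 Stable Contractions

For a matrix with eigenvalues $\lambda_1,\dots,\lambda_n$ in the open unit disc, we set

$$\Delta:=\sum_i(1-|\lambda_i|),\qquad \sigma:=\sum_i\frac1{1-|\lambda_i|}.$$

Note that $1\le\sigma\le n/\delta$ and $\sigma\Delta\ge1$. The next lemma says that a contraction does its contracting between the times $1/\Delta$ and $\sigma$.

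**Lemma 2.** *Let $\rho(A)<1$ and $\|A\|\le1$ in a Euclidean norm. For all $k\ge1$ and all $x$,*
$$\|A^kx\|^2\ge(1-2k\Delta)\|x\|^2\qquad\text{and}\qquad\|A^k\|\le7\sigma/k.$$

*Proof.* All singular values of $A^k$ are at most $1$. So the square of the smallest one is at least $|\det A|^{2k}\ge1-2k\Delta$.

For the second claim, let $\beta(z):=\prod_i(z-\lambda_i)/(1-\bar\lambda_iz)$. By Cayley–Hamilton, $\beta(A)=0$. On the unit circle we have $|\beta|=1$ and $|\beta'|\le\sum_i\frac{1+|\lambda_i|}{1-|\lambda_i|}\le2\sigma$. Applying the Jackson–Favard theorem to the real and imaginary parts of $\bar\beta$ gives a trigonometric polynomial $f$ of degree at most $k$ with $|\bar\beta-f|\le2\pi\sigma/k$.

The function $g(z):=z^kf(z)$ is a polynomial, and $|z^k-\beta g|=|\bar\beta-f|$ on the circle. Since $(z^k-\beta g)(A)=A^k$, von Neumann's inequality finishes the proof. ∎

### 3.2 Tight Weightings

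We split time into the blocks $I_j:=\{2^j-1,\dots,2^{j+1}-2\}$ of size $2^j$, for $j\ge0$. Given a depth $L\ge1$, let $j(k)$ be the index of the block that contains $k$, or $L$ if this index exceeds $L$. For $M\succeq0$, let $\mu(M):=\max_{u\in U}u^\top Mu$.

**Definition 1 (Weightings).** A *weighting* of depth $L$ is a sequence of positive definite $d\times d$ matrices $M_0,\dots,M_L$ with $\frac14M_j\preceq M_{j+1}\preceq M_j$. With $N_j:=BM_j^{-1}B^\top$, its *Gramian* and its *cost* are

$$Q:=\sum_{k\ge0}\Psi^kN_{j(k)},\qquad S:=\sum_{j=0}^L2^j\mu(M_j).$$

The weighting is *tight* if $E(Q)\subseteq\mathcal R$.

By controllability, $Q\succ0$. Since $N_j\preceq N_{j+1}$, we have $\Psi Q=\sum_{k\ge1}\Psi^kN_{j(k-1)}\preceq Q$. That is,

$$\|Ax\|_Q\le\|x\|_Q\qquad\text{for all }x. \tag{4}$$

Property (4) is what allows a whole block to share one weight at a constant price.

**Lemma 3.** *For every $L\ge1$ there is a tight weighting of depth $L$ and cost at most $49n$.*

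*Proof.* Let $\mathcal D$ be the compact convex set of all $(D_0,\dots,D_L)$ with $D_l\succeq0$ and $\sum_l2^l\mu(D_l)\le n$. For $D\in\mathcal D$ and a fixed small $\eta>0$, the matrices

$$M_j:=\eta\,\mathrm{Id}+\sum_l4^{-\max(j-l,0)}D_l$$

form a weighting. Since $\sum_j2^j4^{-\max(j-l,0)}\le3\cdot2^l$, we can choose $\eta$ so that its cost is at most $3n+\frac1{16}$. Choose $D\in\mathcal D$ to maximize $-\log\det Q$.

The gradient of $-\log\det Q$ with respect to $D_l$ is

$$G_l=\sum_k4^{-\max(j(k)-l,0)}X_k,\qquad X_k:=M_{j(k)}^{-1}(A^kB)^\top Q^{-1}A^kB\,M_{j(k)}^{-1}\succeq0 .$$

By optimality, every $D'\in\mathcal D$ satisfies

$$\sum_lG_l\bullet D'_l\le\sum_lG_l\bullet D_l\le\sum_kX_k\bullet M_{j(k)}=\operatorname{Tr}(Q^{-1}Q)=n.$$

For $y\ne0$, take $D'_l=n2^{-l}yy^\top/h_U(y)^2$ for one index $l$, and $0$ for the others. This gives

$$\sum_{k'\in I_l}y^\top X_{k'}y\le2^l\,h_U(y)^2\qquad\text{for all }y\in\mathbb R^d,\ l\le L. \tag{5}$$

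Now let $c^\top Qc=1$ and $y_k:=(A^kB)^\top c$. Fix $k$ and put $l:=\max(j(k)-1,0)$. Every $k'\in I_l$ satisfies $k'\le k$. By (4),

$$y_k^\top X_{k'}y_k=\|A^{k'}BM_l^{-1}y_k\|_Q^2\ge\|A^kBM_l^{-1}y_k\|_Q^2\ge\big(c^\top A^kBM_l^{-1}y_k\big)^2=\big(y_k^\top M_l^{-1}y_k\big)^2 .$$

With (5), we get $y_k^\top M_l^{-1}y_k\le h_U(y_k)$, and hence $y_k^\top M_{j(k)}^{-1}y_k\le4h_U(y_k)$. Summing over $k$ and using (3) yields $1=c^\top Qc\le4h_{\mathcal R}(c)$. Thus $E(Q)\subseteq4\mathcal R$.

Multiplying all $M_j$ by $16$ gives a tight weighting of cost at most $48n+1$. ∎

### 3.3 Computing Weightings for Interval Inputs

For interval inputs, diagonal weights suffice, and an ascending iteration finds them.

**Lemma 4.** *Let $A,B$ be rational and $U=[-1,1]^d$. A tight weighting of depth $L$ and cost at most $76n$, consisting of rational diagonal matrices, can be computed in time polynomial in $L$ and the bit size of $A,B$.*

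*Proof.* Let $b_1,\dots,b_d$ be the columns of $B$, and let $\eta:=2^{-L-2}/d$. We maintain numbers $m_{j,i}\ge\eta$ that are non-increasing in $j$. We define $Q$ and $S$ from $M_j:=\operatorname{diag}(m_{j,1},\dots,m_{j,d})$ as in Definition 1, ignoring for now the condition $\frac14M_j\preceq M_{j+1}$. Property (4) still holds.

Let $g_{j,i}:=\|A^{2^j-1}b_i\|_Q$. These numbers are non-increasing in $j$ by (4), and they do not decrease when $m$ increases. They satisfy $g_{j,i}^2\le m_{j,i}$, because $Q\succeq ww^\top/m_{j,i}$ for $w=A^{2^j-1}b_i$.

*The iteration.* Start with $m_{j,i}=\eta$. In each round, compute rationals $\tilde g_{j,i}\in[g_{j,i},g_{j,i}+\eta]$. If $\tilde g_{l,i}>m_{l,i}$ for some $l$ and $i$, replace $m_{j,i}$ by $\max(m_{j,i},2m_{l,i})$ for all $j\le l$. Otherwise stop.

Every round preserves $m_{j,i}\le2g_{j,i}+2\eta$. Together with $g_{j,i}^2\le m_{j,i}$, this keeps all entries below $8$. Every update doubles an entry, so there are at most $d(L+1)\log_2(8/\eta)$ updates. At the end,

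$$g_{j,i}\le m_{j,i}\le2g_{j,i}+2\eta .$$

*Tightness.* By (4), $\|A^kb_i\|_Q\le g_{j(k),i}\le m_{j(k),i}$. If $c^\top Qc=1$, then $|c^\top A^kb_i|\le m_{j(k),i}$, and so

$$1=\sum_{k,i}\frac{(c^\top A^kb_i)^2}{m_{j(k),i}}\le\sum_{k,i}|c^\top A^kb_i|=h_{\mathcal R}(c).$$

*Cost.* We have $n=\operatorname{Tr}(Q^{-1}Q)=\sum_{k,i}\|A^kb_i\|_Q^2/m_{j(k),i}$. Hence both $\sum_ig_{0,i}^2/m_{0,i}$ and $\sum_{j<L,\,i}2^jg_{j+1,i}^2/m_{j,i}$ are at most $n$. By Cauchy–Schwarz, both $\sum_ig_{0,i}$ and $\sum_{j<L,\,i}2^jg_{j+1,i}$ are at most $\sqrt{nS}$. Therefore

$$S\le1+2\sum_{j,i}2^jg_{j,i}\le1+6\sqrt{nS},$$

which implies $S\le38n$. Finally, replace $m_{j,i}$ by $\max_{l\le j}4^{l-j}m_{l,i}$. This establishes the missing condition, does not increase $Q$, and at most doubles the cost.

*Running time.* For rational $X$, the matrix $\mathcal G(X):=\sum_k\Psi^kX$ is obtained by solving the linear system $Y=X+\Psi Y$. With $N_{-1}:=0$, we have

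$$Q=\sum_{j=0}^L\Psi^{2^j-1}\mathcal G(N_j-N_{j-1}).$$

All powers of $A$ have spectral norm at most $\|\mathcal G(\mathrm{Id})\|^{1/2}$. So repeated squaring with rounding computes $A^{2^j-1}$ to any polynomial number of bits in polynomial time. Moreover, $Q\succeq\mathcal G(BB^\top)/8$, and the right-hand side is a positive definite rational matrix of polynomial bit size. Thus polynomially many bits suffice to obtain $\tilde g$. ∎

## 4 Chains of Templates

### 4.1 The Chain Construction

Fix a weighting of depth $L$ and indices $0\le s\le t\le L$. Recall that $\alpha_j=2^{-j-4}$. Let $T$ be the matrix indexed by $s,\dots,t$ whose non-zero entries are

$$T_{jj}=1-\alpha_j\quad\text{and}\quad T_{j,j+1}=\alpha_j\quad\text{for }j<t,\qquad T_{tt}=(1-\alpha_t)^{-1}.$$

We consider the linear equations

$$Q_j=N_j+\Psi\Big(\sum_lT_{jl}Q_l\Big),\qquad j=s,\dots,t. \tag{6}$$

**Lemma 5.** *Let $Q_s,\dots,Q_t\succ0$ satisfy (6), possibly with $\succeq$ in place of $=$. Then the templates $q_j(x):=x^\top Q_j^{-1}x$, with $q_{t+1}:=0$, satisfy (2) for all $x$ and $u$.*

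*Proof.* Let $\bar Q_j:=\sum_lT_{jl}Q_l$, $C:=(A\ \ B)$ and $Z:=\operatorname{diag}(\bar Q_j,M_j^{-1})$. Then $Q_j\succeq CZC^\top$, which is equivalent to $C^\top Q_j^{-1}C\preceq Z^{-1}$. Hence

$$q_j(Ax+Bu)\le x^\top\bar Q_j^{-1}x+u^\top M_ju.$$

For $j<t$, the convexity of matrix inversion gives $\bar Q_j^{-1}\preceq(1-\alpha_j)Q_j^{-1}+\alpha_jQ_{j+1}^{-1}$. For $j=t$, we have $\bar Q_t^{-1}=(1-\alpha_t)Q_t^{-1}$. ∎

The bounds

$$v_j:=\sum_{l=j}^t\frac{\mu(M_l)}{\alpha_l}=16\sum_{l=j}^t2^l\mu(M_l) \tag{7}$$

satisfy $v_j=(1-\alpha_j)v_j+\alpha_jv_{j+1}+\mu(M_j)$. So Lemma 1 applies to $v(q_j):=v_j$. It remains to see that the first template of the chain is precise.

**Lemma 6.** *Assume that $(2^s-1)\Delta\le\frac14$ and $2^t\ge14\sigma$. Then (6) has a unique solution, all $Q_j$ are positive definite, and $Q_s\preceq10\,Q$. In particular,*

$$q_s(x)\le v_s\quad\text{implies}\quad\|x\|_Q^2\le160\sum_{l=s}^t2^l\mu(M_l).$$

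*Proof.* Let $a:=2^s-1$ and $\tau:=2^t$. By (4) and Lemma 2,

$$\Psi^aQ\succeq\tfrac12Q\qquad\text{and}\qquad\Psi^\tau Q\preceq\tfrac14Q.$$

Also $(1-\alpha_t)^{-\tau}\le\frac{16}{15}$. Hence $T_{jj}\,\rho(A)^2<1$ for all $j$, and the triangular system (6) has the unique solution

$$Q_j=\sum_{k\ge0}\sum_l(T^k)_{jl}\,\Psi^kN_l .$$

It is positive definite by controllability.

Consider the Markov chain $J_0=s,J_1,\dots$ that moves from $j<t$ to $j+1$ with probability $\alpha_j$ and otherwise stays where it is. Then $(T^k)_{sl}\le(1-\alpha_t)^{-k}\Pr[J_k=l]$. Let $\hat\jmath(k)$ be the element of $\{s,\dots,t\}$ nearest to $j(k)$. We claim that $\mathbb E\,N_{J_k}\preceq2N_{\hat\jmath(k)}$.

This is clear if $\hat\jmath(k)=t$. If $j:=\hat\jmath(k)<t$, then $k<2^{j+1}$, so $k\alpha_l\le\frac18$ for all $l\ge j$. The event $J_k\ge j+e$ requires that each of the $e$ independent sojourn times in $j,\dots,j+e-1$ is at most $k$. Its probability is thus at most $8^{-e}$. Since $N_l\preceq N_j$ for $l\le j$ and $N_{j+e}\preceq4^eN_j$, the claim follows. Consequently,

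$$Q_s\preceq2\sum_{k\ge0}(1-\alpha_t)^{-k}\,\Psi^kN_{\hat\jmath(k)} .$$

We bound the sum of the matrices $\Psi^kN_{\hat\jmath(k)}$ over three kinds of ranges.

- For $k<a$, call the sum $Y$. Then $\Psi^aY$ is a partial sum of the series for $Q$. So $\Psi^aY\preceq Q\preceq2\Psi^aQ$. As $A^a$ is invertible, $Y\preceq2Q$.
- For $a\le k<\tau-1$, the sum is itself a partial sum of the series for $Q$.
- For $k\in I_t+r\tau$ with $r\ge0$, the sum is at most $\Psi^{r\tau}Q\preceq4^{-r}Q$. Here $k<(r+2)\tau$.

Altogether,

$$Q_s\preceq2\Big(3\cdot\tfrac{16}{15}+\sum_{r\ge0}\big(\tfrac{16}{15}\big)^{r+2}4^{-r}\Big)Q\preceq10\,Q.$$

The last statement follows from (7). ∎

### 4.2 Logarithmically Many Templates

From now on, $L$ is the least integer with $2^L>14n/\delta$. Then $L+2\le\log_2(n/\delta)+7$, and Lemma 6 applies with $s=0$ and $t=L$. For a tight weighting of cost $S$, the resulting invariant has loss at most $\sqrt{160S}$. For the weighting of Lemma 4, this is less than $111\sqrt n$.

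For rational $A$, the number $L$ is polynomial in the bit size of $A$. Indeed, $1-\rho(A)^2$ is an eigenvalue of the invertible rational matrix $\mathrm{Id}-A\otimes A$. We find $L$ by testing $\rho(A)<1-14n2^{-L}$ for $L=1,2,\dots$, each time through a Lyapunov equation. The system (6) is a rational linear system of polynomial size, so it can be solved exactly. Counting the extra template from Section 2, we obtain:

**Theorem 1.** *Given a stable rational filter of order $n$ and margin $\delta$ with $U=[-1,1]^d$, one can compute in polynomial time at most $\log_2(n/\delta)+7$ rational quadratic templates and rational bounds $v$ such that $\gamma(v)$ is an inductive invariant and*

$$\mathcal R\subseteq\gamma(V^{\mathrm{rel}})\subseteq\gamma(v)\subseteq111\sqrt n\;\mathcal R .$$ ∎

*Remark 1.* The inequalities (2) are linear in $q_0,\dots,q_L$ and $M_0,\dots,M_L$. For a controllable filter with interval inputs and a given output $c$, one can therefore optimize the templates with a single semi-definite program. It maximizes $\lambda$ subject to (2), $M_j\succeq0$ diagonal, $\sum_j\operatorname{Tr}(M_j)/\alpha_j\le1$, and $q_0(x)\ge\lambda(c^\top x)^2$. A rescaling of our construction is feasible, so the resulting bound $\lambda^{-1/2}$ is at most $111\sqrt n\,h_{\mathcal R}(c)$.

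### 4.3 Linearly Many Templates

To remove the dependence on $\delta$, we drop the time scales at which no pole acts. Let $\varepsilon:=2^{-10}$. For a multiset $C$ of eigenvalues of $A$, define $\Delta_C$ and $\sigma_C$ as in Section 3.1. The *window* of $C$ is the interval $[\varepsilon/\Delta_C,\ \sigma_C/\varepsilon]$. The ratio of its endpoints is $w_C:=\sigma_C\Delta_C/\varepsilon^2\ge\varepsilon^{-2}$.

**Lemma 7.** *The eigenvalues of $A$ can be partitioned into clusters with pairwise disjoint windows such that $\sum_C\log_2(4w_C)\le22n$. Eigenvalues of equal modulus lie in the same cluster.*

*Proof.* Start with singletons, for which the sum equals $22n$. As long as two clusters $C,C'$ have intersecting windows $[a,b]$ and $[a',b']$, merge them. The new window is contained in $[\frac12\min(a,a'),\,2\max(b,b')]$. Since the old windows intersect, $4w_{C\cup C'}\le4w_C\cdot4w_{C'}$. So the sum never increases.

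The window of a cluster contains the windows of its members. This gives the last statement. ∎

Number the clusters $C_1,\dots,C_r$ so that their windows $[a_i,b_i]$ increase. They determine a decomposition $\mathbb R^n=H_1\oplus\dots\oplus H_r$ into real $A$-invariant subspaces, with projections $\Pi_i$ that commute with $A$. This decomposition is nearly orthogonal in every Euclidean norm in which $A$ is a contraction.

**Lemma 8.** *Let $\|A\|\le1$ in a Euclidean norm, and let $x_i\in H_i$. Then*
$$\tfrac67\sum_i\|x_i\|^2\le\Big\|\sum_ix_i\Big\|^2\le\tfrac87\sum_i\|x_i\|^2.$$

*Proof.* Let $x\in H_i$ and $y\in H_{i+e}$ be unit vectors, where $e\ge1$. Then $a_{i+e}\ge\varepsilon^{2-2e}b_i$. Put $k:=\lceil\varepsilon^{1-e}b_i\rceil\le2\varepsilon^{1-e}b_i$. Lemma 2, applied to the restrictions of $A$ to the two subspaces, gives

$$\|A^kx\|\le7\varepsilon^e\qquad\text{and}\qquad1-\|A^ky\|^2\le2k\varepsilon/a_{i+e}\le4\varepsilon^e .$$

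The bilinear form $\langle x,y\rangle-\langle A^kx,A^ky\rangle$ is positive semi-definite. By Cauchy–Schwarz for this form, $|\langle x,y\rangle|\le7\varepsilon^e+2\varepsilon^{e/2}$. The lemma follows because

$$2\sum_{e\ge1}\big(7\varepsilon^e+2\varepsilon^{e/2}\big)=\tfrac{146}{1023}<\tfrac17.$$ ∎

Now take the weighting of Lemma 3, with Gramian $Q$. For each cluster $C=C_i$, let $s_i\ge0$ be the largest integer with $(2^{s_i}-1)\Delta_C\le\frac14$, and let $t_i$ be the least integer with $2^{t_i}\ge14\sigma_C$. Then $s_i\le t_i\le L$, and

$$\frac1{8\Delta_C}<2^{s_i}\le2^{t_i}<28\sigma_C .$$

So $[2^{s_i},2^{t_i}]$ lies in the window of $C$, and the ranges $\{s_i,\dots,t_i\}$ are disjoint subsets of $\{0,\dots,L\}$. Moreover, $t_i-s_i+1\le\log_2(448\,\sigma_C\Delta_C)\le\log_2(4w_C)-1$. By Lemma 7, the ranges have at most $22n-1$ elements in total.

The filter $(A|_{H_i},\Pi_iB,U)$ on $H_i$ is controllable. For the same weights $M_j$, its Gramian $Q^{(i)}$ satisfies $E(Q^{(i)})=\Pi_iE(Q)$. By (4) and Lemma 8, every $y\in H_i$ therefore satisfies

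$$\|y\|_{Q^{(i)}}^2=\min\{\|x\|_Q^2\mid\Pi_ix=y\}\ge\tfrac67\|y\|_Q^2 .$$

Apply Lemmas 5 and 6 to this filter with the indices $s_i,t_i$, and compose the resulting templates with $\Pi_i$. Lemma 1 applies to the union of all these chains, with the bounds (7). For every $x$ that satisfies the bounds,

$$\|x\|_Q^2\le\tfrac43\sum_i\|\Pi_ix\|_{Q^{(i)}}^2\le\tfrac43\cdot160\,S\le103^2\,n ,$$

where the second step uses that the ranges are disjoint. Since $E(Q)\subseteq\mathcal R$, this proves our main result. The count again includes the extra template from Section 2.

**Theorem 2.** *For every stable filter of order $n$ and margin $\delta$, there is a set of at most $\min\{22n,\ \log_2(n/\delta)+7\}$ positive semi-definite quadratic forms whose relaxed abstract semantics satisfies*

$$\mathcal R\subseteq\gamma(V^{\mathrm{rel}})\subseteq103\sqrt n\;\mathcal R .$$ ∎

## 5 Loops with Initial States

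Numerical integration schemes, such as the oscillator in [2, 11], start in a set of states and may have no inputs. We now let (1) start in a non-empty compact set $X_0=-X_0$, and we allow $B=0$. Replacing an initial set $X_0$ by $X_0\cup-X_0$ does not change the supremum of $|c^\top x|$ over the reachable states.

Let $K$ be the closed convex hull of the reachable states. Then $AK\subseteq K$ and $\mathcal R\subseteq K$. As in Section 2, one additional template lets us assume that $K$ spans $\mathbb R^n$.

**Lemma 9.** *There is a $Y\succ0$ with $\Psi Y\preceq Y$ and $K\subseteq E(Y)\subseteq O(\sqrt n\log(2n/\delta))\,K$.*

*Proof.* Let $\|\cdot\|_K$ be the norm with unit ball $K$, and let $\Lambda:=\sum_{b\ge0}\|A^b\|_K^2/(2b+1)$. By John's theorem, choose $X$ with $K\subseteq E(X)\subseteq\sqrt nK$.

Consider the Hilbert space of square-integrable functions $[0,1]\times\mathbb Z\to\mathbb R^n$, with the unitary shift $(\mathcal Sf)(\zeta,b):=f(\zeta,b+1)$. For $b\ge0$, define

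$$(Fx)(\zeta,b):=\zeta^bX^{-1/2}A^bx,\qquad(F'c)(\zeta,-b):=\zeta^bX^{1/2}(A^b)^\top c,$$

and let both functions vanish elsewhere. Then $\|Fx\|^2\le\Lambda\|x\|_K^2$ and $\|F'c\|^2\le n\Lambda\,h_K(c)^2$. For $k\ge0$,

$$\langle\mathcal S^kFx,F'c\rangle=\int_0^1(k+1)\zeta^k\,d\zeta\cdot c^\top A^kx=c^\top A^kx. \tag{8}$$

Let $\Pi$ be the orthogonal projection onto the closed span of all $\mathcal S^{-k}F'c$ with $k\ge0$. By (8), $\Pi FAx=\Pi\mathcal SFx$. Since $\mathcal S^{-1}$ maps the range of $\Pi$ isometrically into itself, $\|\Pi FAx\|\le\|\Pi Fx\|$. By (8) with $k=0$, we also have $c^\top x\le\|\Pi Fx\|\sqrt{n\Lambda}\,h_K(c)$. Hence $E(Y):=\{x\mid\|\Pi Fx\|^2\le\Lambda\}$ is an ellipsoid with $\Psi Y\preceq Y$ and $K\subseteq E(Y)\subseteq\sqrt n\Lambda K$.

It remains to bound $\Lambda$. Lemma 2 for $\|\cdot\|_Y$ gives $\|A^b\|_K\le\min(1,\,7\sqrt n\Lambda\sigma/b)$. Thus $\Lambda\le\ln(7\sqrt n\Lambda\sigma)+O(1)$, and so $\Lambda=O(\log(2n/\delta))$. ∎

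We add this ellipsoid to a chain. First extend the filter by $n$ small interval inputs, one for each coordinate, so that it becomes controllable and its states reachable from $0$ lie in $2K$. For the extended filter, Lemmas 3 and 6 with $s=0$ and $t=L$ give a solution of (6) with $Q_0\preceq10Q$, $E(Q)\subseteq2K$ and $v_0\le784n$.

With $\alpha:=\alpha_L$, let

$$Y':=Y+\frac\alpha{1-\alpha}\sum_{k\ge0}(1-\alpha)^{-k}\Psi^kY .$$

From $\Psi Y\preceq Y$ we get $\Psi Y'\preceq(1-\alpha)Y'$. Lemma 2 gives $\Psi^{2^L}Y\preceq\frac14Y$, and summing in groups of $2^L$ terms yields $Y\preceq Y'\preceq2Y$.

The row sums of $T$ are at most $(1-\alpha)^{-1}$. So the matrices $Q_j+Y'/n$ satisfy (6) with $\succeq$, and Lemma 5 applies to them. The corresponding templates are at most $n$ on $K$. Setting the added inputs to $0$, we can thus apply Lemma 1 with the bounds $v_j+n$. The resulting invariant lies in

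$$E\big(785n\,(10Q+2Y/n)\big)\subseteq O(\sqrt n)\,E(Q)+O(1)\,E(Y).$$

We have shown:

**Theorem 3.** *Let a stable loop (1) of order $n$ and margin $\delta$ start in a non-empty compact set $X_0=-X_0$, and let $K$ be the closed convex hull of its reachable states. There are at most $\log_2(n/\delta)+7$ positive semi-definite quadratic forms with*

$$K\subseteq\gamma(V^{\mathrm{rel}})\subseteq O\big(\sqrt n\log(2n/\delta)\big)\,K.$$ ∎

## 6 Lower Bounds

We return to filters that start at $0$. A *quadratic invariant of size $m$* is an inductive invariant of the form $\{x\mid g_1(x)\le0,\dots,g_m(x)\le0\}$, where the $g_l$ are arbitrary non-zero polynomials of degree at most two. The exact abstract semantics for $m$ quadratic templates, and every sound relaxation of it, yields such an invariant of size at most $m$.

### 6.1 The Loss

We use a bank of weakly damped harmonic resonators. Their phases are coupled in a way that keeps one output small. Averaged along an orbit, a quadratic polynomial sees only the amplitudes, so it misses this coupling.

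**Theorem 4.** *For every even $n\ge2$ and every $m\ge1$, there are a stable filter of order $n$ with $U=[-1,1]$ and a linear output $y$ such that every quadratic invariant $\mathcal I$ of size at most $m$ satisfies*

$$\sup_{\mathcal I}y\ \ge\ \frac{\sqrt n}{120}\,\max_{\mathcal R}y\ >\ 0.$$

*The coefficients of the filter are rationals with $O(n\log(nm))$ bits.*

*Proof.* Let $n=2r$, and identify $\mathbb R^n$ with $\mathbb C^r$. Let $\Gamma_\varphi z:=(e^{\mathrm ij\varphi}z_j)_{j=1}^r$ and $\mathbf 1:=(1,\dots,1)$. Put

$$N:=4rm+1,\qquad\theta:=2\arctan\frac1N,\qquad\eta:=\frac1{40r^3(2N)^{4r}},\qquad\delta:=\frac\eta{340r^3N}.$$

The filter is $z:=(1-\delta)\Gamma_\theta z+\delta u\mathbf 1$. Since $e^{\mathrm i\theta}=(N+\mathrm i)/(N-\mathrm i)$, its coefficients are rationals of the stated size. Note that $1/N\le\sin\theta\le\theta\le2/N$ and $2r\theta<1$.

*Step 1: the reachable set.* Let

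$$\chi(k):=\delta\sum_{l\ge0}(1-\delta)^le^{\mathrm ikl\theta}=\frac\delta{1-(1-\delta)e^{\mathrm ik\theta}} .$$

Then $\chi(0)=1$, and $|\chi(k)|\le\delta/\sin\theta\le N\delta$ for $1\le|k|\le2r$.

For $a\in\mathbb C^r$ with $\|a\|_1\le1$, let the input $l$ steps in the past be $\operatorname{Re}\sum_ka_ke^{-\mathrm ikl\theta}$. This gives a point $z\in\mathcal R$ with

$$z_j=\tfrac12\sum_k\big(a_k\chi(j-k)+\bar a_k\chi(j+k)\big).$$

So $\|z-a/2\|_1\le rN\delta\le\frac14$. Comparing support functions, we see that $\mathcal R$ contains $D:=\{z\mid\|z\|_1\le\frac14\}$.

Define $y(z):=\operatorname{Re}\sum_j(1-\frac j{r+1})z_j$. The function $1+2y(\Gamma_\varphi\mathbf 1)$ is the Fejér kernel, which is non-negative. Hence $|y(\Gamma_\varphi\mathbf 1)|\le1+y(\Gamma_\varphi\mathbf 1)$, and (3) gives

$$0<\max_{\mathcal R}y\le1+\sum_{j=1}^r|\chi(j)|\le\tfrac54 .$$

*Step 2: averages along orbits.* Let $g$ be one of the polynomials that define $\mathcal I$. Then $g\le0$ on $D$. Averaging $g(\Gamma_\varphi z)$ over $\varphi$ removes all monomials in $z,\bar z$ except $1$ and the $|z_j|^2$. So the average has the form

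$$\bar g(z)=-\big(1-16\|z\|_2^2\big)\omega_0-16\sum_{j=1}^r\omega_j|z_j|^2 .$$

Evaluating at $0$ and at the points $e_j/4$ shows that all $\omega_j$ are non-negative. Let $\omega$ be their sum.

For $z\in D$, the function $\varphi\mapsto-g(\Gamma_\varphi z)$ is a non-negative trigonometric polynomial of degree at most $2r$ with mean at most $\omega$. Each of its $4r+1$ Fourier coefficients is bounded by the mean, so $|g|\le5r\omega$ on $D$. In particular $\omega>0$, and we scale $g$ so that $\omega=1$.

Let $G(s,\varphi):=g(s\Gamma_\varphi\mathbf 1)$. This function is quadratic in $s$ and bounded by $5r$ for $|s|\le\frac1{4r}$. Hence

$$|\partial_sG|\le340r^3\qquad\text{for }|s|\le1. \tag{9}$$

For $s\in\Sigma:=[\frac1{8r},\frac1{8\sqrt r}]$, the formula for $\bar g$ shows that the mean of $G(s,\cdot)$ is at most $-\frac1{4r^2}$.

*Step 3: pushing outwards.* Let $s$ be the largest element of $\Sigma$ such that $s\Gamma_\varphi\mathbf 1\in\mathcal I$ for some $\varphi$. It exists, because $\mathcal I$ is closed and $\frac1{8r}\mathbf 1\in D$. Fix such a $\varphi$, and let $\varphi_k:=\varphi+k\theta$.

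The points $e^{\mathrm i\varphi_k}$ with $0\le k<N$ have pairwise distance at least $1/N$. If $|G(s,\varphi_k)|\le\eta$ held for $4r+1$ of them, Lagrange interpolation would give

$$|G(s,\cdot)|\le(4r+1)(2N)^{4r}\eta\le\frac1{8r^2}$$

everywhere. This contradicts the bound on the mean. Since $N>4rm$, there is thus a $k<N$ such that $|G(s,\varphi_k)|>\eta$ for all defining polynomials at once.

Running the filter for $k$ steps with input $0$ shows that $s(1-\delta)^k\Gamma_{\varphi_k}\mathbf 1\in\mathcal I$. By (9), $G(s,\varphi_k)\le340r^3N\delta=\eta$. So all defining polynomials are negative at $s\Gamma_{\varphi_k}\mathbf 1$, and this point is interior to $\mathcal I$. By maximality, $s=\frac1{8\sqrt r}$.

Finally, some $k\le7N$ brings $\varphi_k$ within $\theta$ of a multiple of $2\pi$. For this $k$ we have $(1-\delta)^k\ge\frac12$ and $y(\Gamma_{\varphi_k}\mathbf 1)\ge r/4$. Hence

$$\sup_{\mathcal I}y\ge\frac{\sqrt r}{64}\ge\frac54\cdot\frac{\sqrt n}{120}.$$ ∎

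### 6.2 The Number of Templates

We now extend the example of Section 1.1 to $n$ time scales.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $n\ge1$, $\kappa\ge1$ and $0<\varepsilon\le(2n\kappa)^{-C}$. Then every quadratic invariant of the filter*

$$x_i:=(1-\varepsilon^i)x_i+\varepsilon^iu\quad(i=1,\dots,n),\qquad|u|\le1,$$

*with loss at most $\kappa$ has size at least $n$.*

*Proof.* Assume that $\mathcal I=\{g_1\le0,\dots,g_m\le0\}$ has loss at most $\kappa$ and that $m<n$. Since $\mathcal R\subseteq[-1,1]^n$, the set $\mathcal I$ is a compact subset of $[-\kappa,\kappa]^n$. Scale each $g_l$ so that its largest coefficient has modulus $1$.

Let $Z:=2n\kappa$. We call a number *small* if its modulus is at most $Z^{O(1)}\sqrt\varepsilon$. All implied constants are absolute and independent of $C$. The Brudnyi–Ganzburg inequality has the following consequence.

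> $(*)$ Let $f_1,\dots,f_m$ be polynomials of degree at most two in $k\le n$ variables. If the sets $\{|f_l|\le\theta\}$ cover $[-\frac12,\frac12]^k$, then all coefficients of some $f_l$ are $O(n^4\theta)$.

*Step 1: steering.* Let $\eta:=18\kappa^2\varepsilon$. We claim that, for all $x\in\mathcal I$, $1\le i\le n+1$ and $y\in[-\frac12,\frac12]^{i-1}$, there is an $x'\in\mathcal I$ with

$$|x'_j-y_j|\le\eta\quad\text{for }j<i,\qquad|x'_j-x_j|\le\eta\,\varepsilon^{j-i}\quad\text{for }j\ge i. \tag{10}$$

For $l=i-1,\dots,1$ in turn, apply the constant input $\operatorname{sign}(y_l-x_l)$ until $x_l$ reaches or passes $y_l$. Each step of this phase moves $x_l$ by at least $\varepsilon^l/2$, so the phase has at most $4\kappa\varepsilon^{-l}$ steps. The state stays in $\mathcal I$, so each step changes $x_j$ by at most $2\kappa\varepsilon^j$. The phase therefore ends with $|x_l-y_l|\le2\kappa\varepsilon$, and it changes each $x_j$ with $j>l$ by at most $8\kappa^2\varepsilon^{j-l}$. Summing over the phases gives (10).

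*Step 2: a base point.* By $(*)$, there is a $y\in[-\frac12,\frac12]^n$ with $|g_l(y)|\ge Z^{-O(1)}$ for all $l$. Steering from $0$ towards $y$ gives a point $o\in\mathcal I$ with $|g_l(o)|\ge Z^{-O(1)}$ for all $l$, provided that $C$ is large. For large $C$, it thus suffices to show that some $g_l(o)$ is small.

*Step 3: flat pieces of the boundary.* Fix $i\le n$ and a sign $\varsigma\in\{\pm1\}$. Let $x^*$ maximize

$$\psi(x):=\varsigma x_i-\varepsilon^{-1/2}\sum_{j>i}|x_j-o_j|$$

over $\mathcal I$, and put $t:=x^*_i-o_i$. From $\psi(x^*)\ge\psi(o)$ we get $\varsigma t\ge0$ and $\sum_{j>i}|x_j^*-o_j|\le2\kappa\sqrt\varepsilon$.

For $y\in[-\frac12,\frac12]^{i-1}$, steer from $x^*$ to a point $x'$ as in (10). Then $\psi(x')\ge\psi(x^*)-2\eta$, so $x'+3\eta\varsigma e_i\notin\mathcal I$. Some $g_l$ therefore vanishes within distance $3\eta$ of $x'$, and $g_l(y,o_i+t,o_{i+1},\dots,o_n)$ is small.

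By $(*)$, there is one index $l$ for which this polynomial in $y$ has small coefficients. We assign the pair $(i,\varsigma)$ to this index. With $f(x):=g_l(o+x)$, we then have:

$$f(te_i+w)\text{ is small for all }w\in\operatorname{span}(e_1,\dots,e_{i-1})\text{ with }\|w\|_\infty\le4\kappa. \tag{11}$$

*Step 4: counting.* There are $2n>2m$ pairs, so three of them are assigned to the same $l$. Let $i\le i'\le i''$ be their indices, and let $a=te_i$, $a'=t'e_{i'}$ and $a''=t''e_{i''}$ be the corresponding vectors. At most two of the indices coincide. If two coincide, the signs are opposite, and $0$ is a convex combination of the two vectors.

Assume first that $i<i'=i''$. The affine function $x\mapsto f(x+a)-f(x)$ is small at $a'$ and $a''$ by (11), and hence at $0$. Since $f(a)$ is small, so is $f(0)$.

Assume now that $i'<i''$, and let $f_2$ be the homogeneous quadratic part of $f$. By (11),

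$$2f_2(w)=f(a''+w)+f(a''-w)-2f(a'')$$

is small for $w\in\{a,a',a+a'\}$. So the affine function $\ell:=f-f_2$ is small at $a$ and $a'$. If $i=i'$, then $f(0)=\ell(0)$ is small by convexity. If $i<i'$, then $\ell$ is also small at $a+a'$, and $f(0)=\ell(a)+\ell(a')-\ell(a+a')$ is small.

In every case $g_l(o)=f(0)$ is small, which contradicts Step 2. ∎

The filter of Theorem 5 has margin $\delta=\varepsilon^n$. For fixed $m$, the theorem thus shows that $m$ templates can lose a factor $\delta^{-\Omega(1/m)}$ as $\delta\to0$, already on filters of order $m+1$.

## 7 Conclusion

For stable linear filters that start at the origin and have symmetric convex inputs, quadratic templates achieve a loss of order $\sqrt n$ with a number of templates of order $n$, uniformly in the poles. Neither order can be improved. Shor's relaxation suffices for this, with multipliers that do not depend on the filter. For rational filters with interval inputs, logarithmically many templates with this loss can be computed in polynomial time, which supplies the input that the methods of [2, 11] expect.

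We have not optimized the constants, and we report no experiments. We do not know whether the logarithmic factor in Theorem 3 is necessary. Our lower bounds concern one conjunction of quadratic inequalities in the state variables. It remains open how far below $\sqrt n$ one can get with templates of higher degree, with disjunctions, or with auxiliary variables.
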